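# EXTENDED FORMULATIONS OF SIZE $2^{n^{o(1)}}$ FOR MATCHABLE SET POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matchable set polytope of a graph is the convex hull of the characteristic vectors of the vertex sets of its matchings. It is a delta-matroid polyhedron and a projection of the matching polytope. We prove that, for every graph on $n$ vertices, it has an exact linear extended formulation of size $2^{n^{o(1)}}$, whereas the matching polytope can require size $2^{\Omega(n)}$. The same bound holds for $b$-matching degree sequence polyhedra with polynomially bounded $b$. The formulation is obtained by a probabilistic existence argument.

**Key words.** delta-matroid, matchable set polytope, extended formulation, communication protocol

**AMS subject classification.** 90C27

## 1. Introduction.

Let $G=(V,E)$ be a graph on $n$ vertices. A set $F\subseteq V$ is *matchable* if $G[F]$ has a perfect matching. The *matchable set polytope* $\mathrm P(G)$ is the convex hull of the characteristic vectors of these sets. The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. We show that

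$$\log \mathrm{xc}(\mathrm P(G))\le 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}=n^{o(1)}.\tag{1.1}$$

The matchable sets form a delta-matroid [3], so $\mathrm P(G)$ is a bisubmodular polyhedron. Membership in it can be tested by the algorithm of Cunningham–Green-Krótki [5], or by the bisubmodular function minimization of Fujishige–Iwata [9]. Both use augmenting paths and scaling. This resemblance to network flows suggests asking how large a linear program must be to express membership.

For bipartite graphs, Balas–Pulleyblank [1] obtained $\mathrm P(G)$ by projecting a system of linear size. For general graphs [2], the natural system to project is that of Edmonds [7], and Rothvoß [18] proved that the matching polytope can have extension complexity $2^{\Omega(n)}$. The best published general bound that we know for $\mathrm P(G)$ is $O(1.5^nn^3\log n)$, inherited from the matching polytope [20]. Bisubmodularity alone does not help. Matroid polytopes can have exponential extension complexity [17], and nearly exponential even with a polynomial-time independence test [16].

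The bound (1.1) survives a polynomial increase in the number of vertices. Hence no gadget construction of polynomial size can realize the matching polytope of a large complete graph as a projection of a face of a matchable set polytope. For the same reason, the bound extends to the $b$-matching degree sequence polyhedra of [4] when $b$ is polynomially bounded.

We factor the slack matrix by means of communication protocols, following [22, 8]. The difficulty is to subtract one unit of slack for each odd set occurring in an inequality. As in [11, 10], this is easy once a protocol has located the unit. Our protocol either locates it or certifies a logarithmic surplus, by comparing two dual solutions of weighted matching problems. The surplus pays for the losses in that comparison. We borrow the isolation lemma [15] and Ta-Shma's proof of it [21], the recovery of blossoms from matching weights [6], the weighted majority algorithm [13], heavy paths [19], and the fingerprinting argument of the sum-check protocol [14].

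## 2. Slacks and blossom structures.

THEOREM 2.1 (Balas–Pulleyblank [2]). *The polytope $\mathrm P(G)$ is described by $0\le x\le1$ and the inequalities*

$$x(S)+\sum_C\bigl(|C|-x(C)-1\bigr)\ge0,\tag{2.1}$$

*one for each $Y\subseteq V$ such that all components $C$ of $G[Y]$ are odd. Here $S$ is the set of neighbors of $Y$ outside $Y$.*

We may assume that $n$ is large. Logarithms are binary. With a sufficiently large constant $c$, put

$$d=\lceil(\log n/\log\log n)^{1/3}\rceil,\qquad m=\lceil(n+1)^{1/d}\rceil,$$
$$\kappa=m\lceil\log n\rceil^{cd^2},\qquad K_0=35\lceil1+\log(n+1)\rceil .$$

Alice holds a matchable set $F$, and Bob holds $Y$. A function of $(F,Y)$ is *local* if a deterministic protocol computes it with $\kappa^{O(1)}$ bits. An object found by such a protocol is *located*. We write $f\succeq g$ if $f-g$ is a nonnegative combination of $2^{\kappa^{O(1)}}$ indicator functions of rectangles. By Yannakakis's theorem [22], it suffices to prove that the slack of $F$ in (2.1) is $\succeq0$.

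We use three rules without comment. A nonnegative local function is $\succeq0$. A relation may be proved separately for each transcript of such a protocol. If $k$ distinct elements are located in a set with local membership and a universe of polynomial size, then its cardinality is $\succeq k$.

A *structure* on a graph with weights $w$ consists of the following.

- A laminar family of vertex sets containing all singletons. Its other members are called *blossoms*. Each blossom has an odd number of children, at least three, arranged in a cycle. A chosen edge, called a *link*, joins each two consecutive children.
- Numbers $y_A$ for the members $A$, nonnegative for blossoms. Let $y(uv)$ be the sum of $y_A$ over the members containing exactly one of $u,v$. We require $y(e)\le w(e)$ for every edge, and every link must be *tight*, meaning $y(e)=w(e)$.

For $v\in A$, put $r_A(v)=\sum\{y_D\mid v\in D\subseteq A\}$ and $\rho_A(v)=r_A(v)-y_A$. Define a perfect matching $M_{A,v}$ of $A-v$ recursively. Pair off, along the cycle, the children not containing $v$, take the link of each pair, and continue inside every child. Then

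$$w(M_{A,v})=\sum_{D\subsetneq A}y_D-\rho_A(v).\tag{2.2}$$

This is the minimum weight of a perfect matching of $A-v$, because every member is odd. A link $uv$ of $A$ satisfies $\rho_A(u)+\rho_A(v)=w(uv)$. For positive integer weights, it follows that every $\rho_A(v)$, and every $y_D$ with $D$ not maximal, is a half-integer of absolute value $O(n\max w)$.

THEOREM 2.2 (Edmonds [7]). *For any vertex prices $\pi$, there are a structure and a matching $M'$ such that:*

(i) *$M'$ minimizes its weight plus the total price of the uncovered vertices;*

(ii) *$M'$ consists of one matching $M_{A,v}$ for each maximal member $A$, together with tight edges between maximal members;*

(iii) *$r_A(v)\le\pi(v)$, with equality if $A$ is maximal and $v$ is uncovered.*

This is the output of the maximum weight matching algorithm for the weights $\pi(u)+\pi(v)-w(uv)$. If its dual variables are $\alpha_v$ and $z_A$, take $y_A=z_A/2$ for blossoms and $y_{\{v\}}=\pi(v)-\alpha_v-\sum_{A\ni v}z_A/2$.

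Add to $G$ a vertex $\infty$ adjacent to all others, and put $\hat F=F+\infty$. Pairs that are not edges will receive large weights, so Bob may use arbitrary pairs in his matchings.

LEMMA 2.3. *With $O(\log^2n)$ bits, the players can agree on positive integer weights $w\le n^{O(\kappa)}$ on all pairs of $V+\infty$ with the following properties.*

(a) *Alice has a structure on the complete graph on $\hat F$ in which $\hat F$ is a member. Every other blossom has $y_A\ge1/2$. Only links are tight, and every link is an edge of $G$ or contains $\infty$.*

(b) *For every component $C$ and every $Z\subseteq C$ of odd size at most $\kappa$, the complete graph on $C\setminus Z$ has a unique minimum weight perfect matching.*

*Proof.* Let $W=n^{\kappa+6}$. Choose the weights independently and uniformly from $\{1,\dots,W\}$, and add $4nW$ on the nonedges. By the isolation lemma [15] and a union bound, (b) holds for a fixed $Y$ with probability at least $0.9$.

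For (a), first ignore the nonedges. The graph on $\hat F$ is connected and factor-critical. Apply Theorem 2.2 with all prices equal to a large number $L$. Then $M'$ misses one vertex, and $w(M')=\sum_Ay_A-L$. A matching missing only $v$ has weight at least $\sum_Ay_A-r_D(v)$, where $D\ni v$ is maximal. Hence $r_D(v)\ge L-nW$ for every $v$. No edge can then join two maximal members, so $\hat F$ is a member. By (2.2), $y(uv)<4nW$ for all pairs, so the nonedges are feasible and not tight.

Suppose that all edge weights are at most $W-n$, which has probability at least $0.9$. Increase $y_A$ by one for each blossom $A\ne\hat F$. Increase each edge weight by the resulting change in $y(e)$, and by one more if $e$ is not a link. The new edge weights are at most $W$ and satisfy (a).

This map is injective, because weights satisfying (a) determine the family and the links. Indeed, (2.2) determines $\rho=\rho_{\hat F}$ up to an additive constant. The number $g(uv)=\rho(u)+\rho(v)-w(uv)$ is at most $2\sum\{y_A\mid u,v\in A\ne\hat F\}$, with equality exactly for links. So the blossoms are the nontrivial components of the threshold graphs of $g$. The links of a blossom are the edges between its children that maximize $g$. Thus (a) holds for a fixed $F$ with probability at least $0.9$.

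By Hoeffding's inequality, there is a list of $O(n)$ weight functions in which more than half suit any given $F$, and more than half suit any given $Y$. The players repeatedly halve the list, keeping a part in which their two counts sum to more than its length. ∎

From now on, members belong to Alice's structure unless stated otherwise. A member is *named* by its least vertex and its size. Put $M=M_{\hat F,\infty}$, a perfect matching of $G[F]$. The *base* of a member is its vertex that $M$ does not match inside it. The children of a blossom, except the one containing the base, fall into *$M$-pairs*, whose bases are joined by $M$.

Choose a largest child of each blossom and call it *heavy*. The maximal chains of heavy children are the *spines*. Each vertex lies in the top member of at most $1+\log(n+1)$ spines.

For a blossom $A$, number the children $D_0,D_1,\dots$ from the one containing the base, in a direction that gives the heavy child an even index $2k$. Let $b$ and $b'$ be the bases of $A$ and $D_{2k}$, and let $P_A$ be the path from $b$ to $b'$ in $M_{A,b}\triangle M_{A,b'}$. It visits the bases of $D_0,\dots,D_{2k}$ and the links between these children, and it meets $D_{2k}$ only in $b'$. The paths $P_A$ along a spine therefore concatenate to an $M$-alternating path.

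## 3. Search procedure.

Fix a component $C$. A *token* is a vertex of $C$ that $M$ does not match to a vertex of $C$, and $t(C)$ is the number of tokens. A member is *inner* if its base is in $C$. A *leak* is an edge by which $P_A$ leaves $C$, where $A$ is an inner blossom. Let $\varphi(C)$ be the number of leaks. The whole search halts as soon as a token is located.

The search uses a recursive procedure Exit$(j,\mathcal U,H,x_0)$ with the following input.

- $\mathcal U$ is a family of disjoint members, with names known to both players and with union $U$. An even number of them are inner. Each is an inner singleton or a blossom of size at most $(n+1)/m^j$.
- $H$ is a matching on $C$ known to Bob, and $x_0\in U\cap C$ is a known vertex that $H$ misses.

Unless the search halts, the procedure returns a vertex of $U\cap C$, other than $x_0$, that has no $H$-partner in $U$.

To begin, Bob chooses $H$ missing a single vertex $x_0$. If $x_0$ is not a token, the players call Exit$(0,\{\hat F\},H,x_0)$. If this call returns $x$, then the $H$-partner of $x$ lies outside $F$ and is a token.

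Each call keeps its own set of *marked* blossoms, initially empty. It has three steps.

**Step 1: the reference matching.** The blossoms in $\mathcal U$, and the blossoms inside $U$ of size greater than $(n+1)/m^{j+1}$, are *open*. The maximal members inside $U$ that are not open are *clusters*.

An open blossom is *regular* if it is unmarked, has exactly one open child, and is inner exactly when that child is inner. That child is necessarily the heavy one.

Pair off the children of each open blossom along its cycle. Omit the open child if the blossom is regular and inner, and otherwise omit the child containing the base. A pair consisting of two clusters is a *block*. All other clusters are *loose*. Note that a regular inner blossom has no loose child.

Define a matching $N$ as follows. For a block $\{D,D'\}$ with link $uv$, it contains $uv$, $M_{D,u}$ and $M_{D',v}$. Inside a loose cluster it agrees with $M$, leaving the base uncovered.

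**Step 2: the known uncovered vertices.** The players keep a list of irregular open blossoms. It includes all marked blossoms and all those whose number of open children differs from one.

The unlisted open blossoms form chains. A chain is *balanced* if its top is inner exactly when the open child of its bottom is inner. In each unbalanced chain, binary search finds an irregular blossom whose listing leaves balanced chains. The players list it.

For each listed blossom, they examine the $M$-pairs of children that contain an open child. If exactly one member of such a pair is inner, its base is a token. Otherwise, let $B$ consist of the bases of the inner loose clusters that are children of listed blossoms or members of $\mathcal U$.

LEMMA 3.1. *The set $B$ has even size.*

*Proof.* Consider a listed blossom $A$. Its children outside blocks are the child containing the base and the examined pairs. So the number of its inner loose or inner open children is odd exactly when $A$ is inner. Sum over the list. Since the chains are balanced, $|B|$ has the parity of the number of inner members of $\mathcal U$. ∎

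**Step 3: the rounds.** Put $K=2(K_0+|\mathcal U|+1)$. A *hypothesis* is the minimum weight perfect matching of $C\setminus(B\cup Z)$, where $Z\subseteq C\setminus B$ has odd size at most $K$. Bob initially gives every hypothesis one vote.

The players perform $T=O(K\log n)$ rounds, where $(3/4)^T(n+1)^K<2^{-K}$. A round that is not interrupted either *bans* an edge or *pins* a pair of members. Let $\mathcal U'$ be the family of maximal pinned members, and let $U'$ be its union. Let $H'$ be the matching of edges supported by more than half of the current votes.

A *disagreement* is a vertex of $(U\cap C)\setminus(U'\cup B)$ at which $H'$ contains no edge of $N$. Lemma 3.2 below supplies an argument for one of the following two operations.

*Ban$(xx')$* applies to an edge of $H'$ with $x\in U$ and $x'\notin U$. If $x'\notin F$, it is a token. Otherwise Bob halves the votes of the hypotheses containing $xx'$.

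*Pin$(x)$* applies to a disagreement $x$. Let $D$ be the cluster containing $x$.

1. Suppose that $D$ lies in a block that is not an $M$-pair. Its parent $A$ is then regular and inner. If both bases and both ends of the link lie in $C$, pin the block. Otherwise one of these vertices of $P_A$ is outside $C$. Mark $A$ and restart.
2. Suppose that $D$ is loose and its base is in $C\setminus B$. Its parent is unlisted. If the parent is irregular, list it and restart. If the parent is regular, neither it nor its open child is inner. Then $D$ forms an $M$-pair with that child, and its base is a token.
3. In the remaining cases, $N$ agrees with $M$ inside $D$. If the base of $D$ is in $C\setminus B$, take its block. Otherwise, binary search between $\{x\}$ and $D$ finds a member with base in $C\setminus B$ whose parent has its base outside $C\setminus B$. Take the $M$-pair of this member. If both members of the chosen pair are inner, pin it. If not, a token has been located.

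When a pair is pinned, $x$ is its *witness*. Bob halves the votes of the hypotheses that lack the edge of $N$ at $x$.

A pinned pair consists of two inner siblings, with link inside $C\setminus B$, and $N$ matches their union perfectly. Their parent is open or has its base outside $C\setminus B$. Either both belong to $\mathcal U'$ or neither does. Hence $\mathcal U'$ is a valid input at level $j+1$. No pair is pinned twice, since $x\notin U'$.

A restart returns to Step 1. It keeps the marks and the list, and discards the votes, bans and pins. Each restart locates a leak in a new blossom. This is clear for a mark. When an irregular blossom is found in a balanced chain, rebalancing finds a second one. One of the two is inner and has an open child that is not inner, which gives a leak. After $K_0$ restarts of one call, the whole search halts.

The whole search also halts if a call completes its $T$ rounds. We then say that this call is *exhausted*.

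LEMMA 3.2. *In each round, with at most one recursive call, the players halt, find a vertex to return, or find an argument for Ban or Pin.*

*Proof.* Give a vertex of $C$ an *$H$-port* if $H$ misses it, and an *$H'$-port* if $H'$ misses it. Each path component of the multigraph $H\cup H'$, possibly a single vertex, has two ports, which we call *mates*. The $H$-port of $x_0$ and the $H'$-ports of $B$ are the *known* ports. Their number is odd.

Consider a path from a vertex of $U$ to a port at $v$ that is not known. There are four cases.

(a) If $v\notin U$, binary search finds an edge leaving $U$. An edge of $H$ gives a vertex to return, and an edge of $H'$ can be banned.

(b) If $v\in U$ and the port is an $H$-port, return $v$.

(c) If $v\in U\setminus U'$ and the port is an $H'$-port, then $v$ is a disagreement.

(d) Otherwise $v\in U'$ and the port is an $H'$-port.

Examine those mates of known ports that are not themselves known. We are done unless all fall under (d). In that case their vertices form an odd set $X'\subseteq U'$. Choose $x_0'\in X'$. Extend $H'$ to a matching $H''$ by pairing off $X'-x_0'$, and by joining every two $H'$-ports that are mates and of which neither is known. Call Exit$(j+1,\mathcal U',H'',x_0')$, and suppose that it returns $x$. Then $x\in U'\setminus X'$.

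Suppose that $x$ has an $H'$-partner $x'$. If $x'\notin U$, the edge can be banned. Otherwise $x'\in U\setminus U'$ is a disagreement, because no edge of $N$ leaves $U'$.

If $x$ has an $H'$-port instead, its mate is not known, since $x\notin X'$. The mate does not fall under (d), since $x$ has no $H''$-partner in $U'$. So (a), (b) or (c) applies. ∎

LEMMA 3.3. *The search uses at most $\kappa$ bits, and $|B|+K\le\kappa$ in every call.*

*Proof.* At level $d$, all members of $\mathcal U$ are singletons. Then $B=U$, and the call returns in its first round. Since $|\mathcal U'|\le2T=O((K_0+|\mathcal U|)\log n)$, the numbers $|\mathcal U|$, $K$ and $T$ are always $(\log n)^{O(d)}$. A call makes at most $K_0T$ recursive calls, so there are $(\log n)^{O(d^2)}$ rounds in total.

A call has at most $m|\mathcal U|$ minimal open blossoms. Hence its list, its examined pairs and $B$ have size $O(m|\mathcal U|+K_0)$. Each execution of Step 2, and each round apart from its recursive call, needs at most that many binary searches of $O(\log^2n)$ bits. ∎

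## 4. Validity and size.

Until the end of Lemma 4.4, fix a transcript that ends with an exhausted call, and use the notation of that call.

Let $\eta=1/(8n)$. For $v\in F$, let $D(v)$ be the maximal member that contains $v$ and contains no open blossom. Alice tells Bob the following prices.

- An end $v$ of a pinned link gets $r_D(v)-\eta$, where $D\ni v$ is the member of that pinned pair.
- Any other end $v$ of a banned edge gets $r_{D(v)}(v)+\eta$.

Bob gives the remaining vertices of $C\setminus B$ a price so large that they must be covered. He applies Theorem 2.2 to the complete graph on $C\setminus B$, obtaining a matching $M'$ and a structure. He adds the vertices of $B$ as uncovered singletons with very negative values. We denote his members and values with primes.

A pin is *respected* if $M'$ misses both ends of its link, and $M'$ together with that link agrees with $N$ at its witness. Let $\alpha$ be the number of pins that are not respected. Let $\beta$ be the number of vertices of $C\setminus B$ that $M'$ misses and that are not ends of pinned links.

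LEMMA 4.1. *We have $\alpha+\beta>K/2$.*

*Proof.* A banned edge $xx'$ leaves an open member of $\mathcal U$, whose value is at least $1/2$. Hence the prices of its ends sum to at most $w(xx')-1/2+2\eta<w(xx')$, and $xx'\notin M'$.

Let $M^*$ consist of $M'$ and the links of the respected pins. Adding such a link raises the objective of Theorem 2.2 by $2\eta$. So $w(M^*)$ exceeds the minimum weight on its vertex set by at most $n\eta<1$. By integrality, $M^*$ has minimum weight. It misses at most $2\alpha+\beta$ vertices of $C\setminus B$.

If $\alpha+\beta\le K/2$, then $M^*$ is a hypothesis by Lemma 2.3(b). Its vote has been halved at most $\alpha\le K$ times. But each round multiplies the total vote by at most $3/4$, so the total is less than $2^{-K}$. This is a contradiction. ∎

We next identify the members that the two structures have in common. The *record* of a member $A$ is a binary string of polynomial length $2^\lambda$, with one slot for each name. For each member $D\subsetneq A$, its slot holds $y_D$ and the two links at $D$, with the names of the members they join. The other slots are zero. Thus the record of a blossom is the sum of the records and slots of its children.

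Let $p=n^{O(1)}$ be a prime, and let $\xi\in\mathbf F_p^\lambda$. The *fingerprint* of a record is the value at $\xi$ of its multilinear extension. Members $A$ of Alice and $A'$ of Bob are *twins* if their names and fingerprints agree. A member with a twin is *shared*. A *collision* is a pair of twins together with a position at which their records differ. Let $\Gamma_\xi$ be the number of collisions.

LEMMA 4.2. *The average of $\Gamma_\xi$ over all $\xi$ is $\preceq n^22^\lambda\lambda/p$.*

*Proof.* Fix a name and a position $i\in\{0,1\}^\lambda$. Restrict to the local event that both players have a member of this name and the two records differ at $i$. Let $I_k$ indicate that their extensions differ at $(\xi_1,\dots,\xi_k,i_{k+1},\dots,i_\lambda)$. Then $I_0=1$, and $1-I_\lambda\preceq\sum_kI_{k-1}(1-I_k)$.

With the other coordinates fixed, the difference of the extensions is affine in the $k$th coordinate. Hence $\sum_{\xi_k}I_{k-1}(1-I_k)\le1$. This sum is local, since two values determine an affine function. Average over $\xi$, and sum over names and positions. ∎

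The following data of a member $A$ can be computed from its name and record by circuits of depth $O(\log^2n)$:

- whether a given vertex $v$ lies in $A$, and the value $\rho_A(v)$;
- the partner of a given vertex in $M_{A,v}$;
- whether a given name is that of a child, and the fingerprint of that child.

Indeed, the required walks around cycles and along parent pointers take logarithmic space, and the rest is arithmetic. If twins differ in one of these data, the Karchmer–Wigderson protocol [12] locates a collision.

We may therefore argue as though twins agreed in these data. Each step below concerns a local function of absolute value $O(n)$, and uses such agreement only in a bounded number of located instances. It is valid after adding $O(n)\Gamma_\xi$. There are polynomially many steps. We write $f\gtrsim g$ for $f+n^{O(1)}\Gamma_\xi\succeq g$, where the exponent does not depend on $p$.

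In this sense, shared members lie in $C\cap F$, and their children are shared. Call a shared member with an unshared parent a *node*. The twins of the nodes are Bob's maximal shared members. For a node $D$ with twin $D'$, put $\delta(D)=y_D-y'_{D'}$. Thus $\delta(D)=r_D(v)-r'_{D'}(v)$ for $v\in D$.

Call two of Bob's members *adjacent* if they are consecutive children of a blossom, or maximal members joined by $M'$.

LEMMA 4.3. *There is a local assignment of signs $q(D)=\pm1$ to the nodes, equal to the sign of $\delta(D)$ when $\delta(D)\ne0$, with the following properties up to located collisions. Two nodes that are consecutive children are not both negative. Two nodes with adjacent twins are not both positive.*

*Proof.* Suppose that a link joins two consecutive nodes $D_1,D_2$. It is tight for Alice and feasible for Bob, so $\delta(D_1)+\delta(D_2)\ge0$. If instead their twins are adjacent, the connecting edge gives $\delta(D_1)+\delta(D_2)\le0$. By Lemma 2.3(a), equality then forces $D_1,D_2$ to be consecutive children with that edge as their link.

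Call a link *common* if it joins two nodes with $\delta=0$ and is also the edge that makes their twins adjacent. We claim that a link that is not common can be located in every unshared blossom $A$.

Suppose that both links at its first child are common. The twin of that child is then a child of a blossom $A'$ of Bob. Traverse both cycles in the same direction. At step $i$, compare the name of the current child and the entering link, with the names of the two members it joins. Also compare the total size, the least vertex, and the total fingerprint of the records and slots of the children already passed.

These data agree at step $0$. They differ when the first of the two cycles closes, since otherwise $A$ and $A'$ would be twins. Binary search finds a step with agreement followed by a step with disagreement. The link that Alice traverses between them is not common, because a common link preserves agreement. This proves the claim.

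Cut the cycle of $A$ at the located link. Label its children alternately, with $+1$ at both ends, and give each node with $\delta=0$ its label. Common links then join opposite signs. Both properties now follow from the inequalities for $\delta$. ∎

For an unshared member of Alice, put $q=1$ if it is inner and $q=0$ otherwise. For Bob, put $q'=-1$ on unshared members, and give the twin of a node the sign of that node. Then consecutive inner children of Alice have sum at least zero, and adjacent members of Bob have sum at most zero, wherever these values are defined.

LEMMA 4.4. *We have*

$$t(C)+8\varphi(C)+2\psi_\xi(C)\gtrsim K_0+1.$$

*Here $\psi_\xi(C)$ is a sum of local indicators, one for each spine whose bottom vertex is in $C$. Whenever such an indicator is one, an inner blossom of that spine is located, together with a vertex of it outside $C$.*

*Proof.* Let $\Sigma$ be the sum of the signs of all nodes, and let $\nu$ be the number of pins.

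A blossom containing a vertex outside $C\setminus B$ is unshared. This applies to the parent of every pinned pair. It also applies to every member containing an open blossom, since the base of a minimal open blossom lies outside $C\setminus B$. Members with base in $B$ have $q=1$. So do pinned members: if one is shared, its price and Theorem 2.2(iii) give $\delta\ge\eta$.

*The upper bound on $\Sigma$.* In an unshared blossom of Bob, one of the first two children is negative. Pairing off the other children shows that their total value is $\lesssim-1$. Telescope over his structure and discard the adjacent pairs of maximal members. This gives

$$\Sigma-|C\setminus F|\lesssim\sum q'(A'),$$

where $A'$ ranges over the maximal members containing an uncovered vertex $v$.

The vertices of $B$ contribute at most $|B|$. For $v\notin B$, the contribution is $-1$ if $A'$ is unshared. Otherwise its twin $A$ has $\delta(A)=r_A(v)-\pi(v)$. If $v$ is not an end of a pinned link, then $A\subseteq D(v)$, so $\delta(A)<0$. If $v$ is the link end of a pinned member $D$, then $A\subseteq D$. In that case $\delta(A)\le\eta-1/2<0$ unless $A=D$. If $A=D$, then $M'$ agrees with $N$ at any given vertex of $D-v$.

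Thus every pin contributes at most two, and a pin that is not respected contributes at most one. By Lemma 4.1,

$$\Sigma\lesssim|C\setminus F|+|B|+2\nu-K/2.\tag{4.1}$$

*The lower bound on $\Sigma$.* Since $q(\hat F)=0$, we can write $\Sigma$ as the sum, over Alice's unshared blossoms $A$, of

$$\Delta(A)=\sum_{D\text{ child of }A}q(D)-q(A).$$

A pair of consecutive children contributes $2$ if it is pinned. It contributes at least $0$ if both or neither are inner, and at least $-1$ otherwise. In the last case, an $M$-pair has a token as a base. Each token belongs to at most one $M$-pair in this way.

First consider the open blossoms. Their terms sum to at least the total value of their child clusters, minus the number of open members of $\mathcal U$. The loose children with base in $B$ contribute $|B|$, minus the number of singletons in $\mathcal U$. Apart from tokens, there are two sources of loss.

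- A block that is not an $M$-pair may have exactly one inner member. It then contains an edge of $P_A$ entering or leaving $C$, where $A$ is its parent. Both ends of $P_A$ are in $C$. So there are $\preceq2\varphi(C)$ such blocks.
- An unlisted irregular blossom has at most two loose children. In a balanced chain, exactly half of the irregular blossoms are inner, and each of these has a leak. So these children lose $\preceq4\varphi(C)$.

Every other inner loose child with base outside $B$ has a token as its base, as in case 2 of Pin.

Now let $A$ be unshared and not open, with children numbered as in section 2. Then $\Delta(A)$ is $q(D_0)-q(A)$ plus the contributions of the $M$-pairs. The first difference vanishes unless $q(D_0)=-1$. In that case it is $-2$, the base of $A$ is in $C\setminus B$, and no pair of $A$ is pinned.

In this case the last child is not negative, so binary search finds $i$ such that $D_{2i}$ is negative and $D_{2i+2}$ is not. If the heavy child is not negative, we search only up to it. If $D_{2i+1}$ and $D_{2i+2}$ are both inner, both are positive, and their pair makes up the loss. Otherwise we say that $A$ *fails*, and it loses two.

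A failure whose heavy child is not negative locates a leak on $P_A$. These failures lose $\preceq2\varphi(C)$. In any other failure, the heavy child is shared, so the bottom vertex of the spine is in $C$. On such a spine, binary search looks for an unshared blossom with a shared heavy child. Let the indicator in $\psi_\xi(C)$ record that it finds one and that this blossom fails. Any further failure of this kind on the spine locates a shared blossom with an unshared child, and hence a collision.

Altogether,

$$\Sigma\gtrsim|B|+2\nu-|\mathcal U|-\bigl(t(C)-|C\setminus F|\bigr)-8\varphi(C)-2\psi_\xi(C).$$

Compare this with (4.1), and use $K/2-|\mathcal U|=K_0+1$. ∎

We now consider all components. Call $C$ *settled* if its search halts with a token, and call that token *designated*. For a search that ends by exhaustion, let $\psi(C)$ be the average of $\psi_\xi(C)$ over $\xi$. Otherwise put $\psi(C)=0$.

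By Lemma 4.2, we can choose $p$ so that the average error in Lemma 4.4 is $\preceq1$. There are only $2^{O(\log^2n)}$ values of $\xi$. A search that halts after $K_0$ restarts has located $K_0$ leaks. Hence every unsettled component satisfies

$$t(C)+8\varphi(C)+2\psi(C)\succeq K_0.\tag{4.2}$$

Call a vertex *spare* if it is a token that is not designated, or a vertex of $S\cap F$ whose $M$-partner is outside $Y$. This is a local property. Let $\Lambda$ be the number of spare vertices, and let $\Lambda(A)$ be their number in $A$.

LEMMA 4.5. *The sum of the left-hand sides of (4.2) over the unsettled components is $\preceq K_0\Lambda$.*

*Proof.* Call an edge of $M$ spare if it has a spare end. An edge of $M$ that meets $S$ and is not spare joins $S$ to a designated token.

Consider a path $b_0,a_1,b_1,\dots,a_k,b_k$ in $G$, known to Alice, with $a_ib_i\in M$. Put $\sigma_i=1$ if $b_i$ lies in $S$, in an unsettled component, or in a settled component whose designated token is one of $a_1,\dots,a_k$. Otherwise put $\sigma_i=0$. We have two facts.

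(i) *If $\sigma_i=0$ and $\sigma_{i+1}=1$, then $a_{i+1}b_{i+1}$ is spare.* We have $b_i\notin S$. If the edge avoided $S$, the two states would be equal. If $a_{i+1}$ were a designated token, then $b_i$ would lie in its component, giving $\sigma_i=1$. If $b_{i+1}$ were a designated token, we would have $\sigma_{i+1}=0$.

(ii) *An edge by which the path leaves an unsettled component is spare, precedes a spare edge, or marks a drop of $\sigma$ from one to zero.* If it belongs to $M$, it is spare. Otherwise it is $b_ia_{i+1}$ with $a_{i+1}\in S$. The next edge is then spare or ends at a designated token.

It follows that a spare vertex can be located in any blossom $A$ whose base $b$ is in an unsettled component $C$, once a vertex of $A\setminus C$ is known. Indeed, $\infty\notin A$, so binary search along links finds a vertex $s\in S\cap A$. The path from $b$ to $s$ in $M_{A,b}\triangle M_{A,s}$ ends in state one. Locate an edge by which it leaves $C$. By (ii), we obtain a spare edge or a state zero. In the latter case, binary search and (i) give a spare edge.

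Now fix a spine with top member $A$. Apply these facts to its concatenated path. If the path starts at $\infty$, omit that vertex and the state $\sigma_0$. The number of drops equals the number of rises, plus the first state, minus the last state. If the first state is one and the last is zero, locate one drop and set it aside. By (i) and (ii), the remaining leaks of unsettled components on this path number $\preceq3\Lambda(A)$. If the drop set aside is such a leak, the preceding paragraph locates a spare vertex in $A$. So the spine contributes $\preceq4\Lambda(A)$ to $\sum_C\varphi(C)$.

The same paragraph shows that it contributes $\preceq\Lambda(A)$ to $\sum_C\psi(C)$, since its bottom vertex lies in at most one component. Each vertex lies in at most $1+\log(n+1)$ top members. Finally, all tokens of unsettled components are spare. The total is therefore

$$\preceq\bigl(1+34(1+\log(n+1))\bigr)\Lambda\preceq K_0\Lambda.\qquad∎$$

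THEOREM 4.6. *Every graph $G$ on $n$ vertices satisfies (1.1). In particular, $\mathrm{xc}(\mathrm P(G))\le2^{n^{o(1)}}$.*

*Proof.* Let $h$ be the number of unsettled components. A vertex of $S\cap F$ is either spare or matched to a token. Hence the slack of $F$ in (2.1) is

$$|S\cap F|+\sum_C(|C\setminus F|-1)=\Lambda-h.$$

By (4.2) and Lemma 4.5, $K_0\Lambda\succeq K_0h$. So these slacks form a matrix of nonnegative rank $2^{\kappa^{O(1)}}$. The bounds $0\le x\le1$ add at most $2n$. Finally,

$$\log\kappa=O\bigl((\log n)/d+d^2\log\log n\bigr)=O\bigl((\log n)^{2/3}(\log\log n)^{1/3}\bigr).\qquad∎$$

COROLLARY 4.7. *Let $b$ be a nonnegative integer vector on $V$ with entries at most $n^{O(1)}$. The convex hull of the degree vectors of the $b$-matchings of $G$, with or without integer edge capacities, has extension complexity $2^{n^{o(1)}}$.*

*Proof.* We may assume that every capacity is at most $\max b$. Replace each vertex $v$ by $b(v)$ copies. For each unit of capacity of an edge $uv$, add two adjacent vertices, joining one to all copies of $u$ and the other to all copies of $v$. The new graph has $n^{O(1)}$ vertices. Take the face of its matchable set polytope on which all the added vertices are covered, and sum the coordinates of the copies of each vertex. The image is the required polytope. ∎

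## 5. Conclusion.

Matchable set polytopes admit no lower bound of the form $2^{n^{\epsilon}}$ on their extension complexity, for any fixed $\epsilon>0$. We have not determined whether polynomial or quasi-polynomial size is possible. The loss in our proof comes from the branching of Exit, which may make a recursive call in every round. The arguments of section 4 cost only a polynomial in the length of the search and $\log n$. A search with the same outcomes and polylogarithmic communication would therefore give a formulation of quasi-polynomial size.
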